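\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\mean}{\mathbf{E}\,}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}
\DeclareMathOperator*{\hilberg}{hilb}
\DeclareMathOperator{\poly}{poly}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Exact Range of Hilberg Exponents\\
  for Minimal Grammar-Based Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

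\begin{abstract}
  For a stationary process over a finite alphabet, D\k{e}bowski
  showed that the redundancy exponents of the minimal block, flat, and
  unrestricted local grammar-based codes, of Kolmogorov complexity,
  and of Shannon entropy form a chain
  $1\ge\beta^\cB\ge\beta^\cF\ge\beta^\cG\ge\beta_K\ge\beta_H\ge 0$.
  We determine how far this result can be improved. First, we add four
  inequalities: $2\beta^\cF\ge 1$, $2\beta^\cF\le 1+\beta^\cG$,
  $2\beta^\cB\le 1+\beta^\cF$, and $3\beta^\cB\le 2+\beta^\cG$.
  Second, we prove that no further relation holds. Every quintuple
  that obeys these constraints is attained by a binary ergodic process
  with zero entropy rate. The zero rate is necessary unless the three
  grammar exponents equal one. Third, we give a lower bound for flat
  grammars that is tight within a factor $O(\log^2 n)$ for every
  string of length $n$. It is the least number of phrases into which
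  the string can be cut so that each phrase $w$ has at least $\abs{w}$
  disjoint occurrences.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

A grammar-based code describes a text by a context-free grammar that
generates this text and nothing else \cite{KiefferYang00}. In the
local codes of D\k{e}bowski \cite{Debowski11,Debowski22}, each symbol
of the grammar is written with a fixed prefix-free code, and the
grammar is chosen to make the output shortest. The length of the
vocabulary of such a grammar bounds the code-based mutual information
between two parts of the text. This links the growth of vocabulary to
Hilberg's hypothesis that mutual information in natural language grows
like a power of the text length \cite{Hilberg90}.

Three nested classes of grammars are compared in \cite{Debowski22}.
In unrestricted grammars $\cG$, rules may call other rules. Flat
grammars $\cF$ consist of a plain dictionary and a sequence of
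tokens. In block grammars $\cB$, all dictionary entries have one
length, and the minimum is easy to compute. Each class has its Hilberg
exponent, the power-law rate of the expected redundancy of the minimal
code. Theorem~8 of \cite{Debowski22} places these exponents above
their analogues for Kolmogorov complexity and Shannon entropy. For
every stationary process over a finite alphabet,
\begin{align}
  \label{Chain}
  1\ge\beta^\cB\ge\beta^\cF\ge\beta^\cG\ge\beta_K\ge\beta_H\ge 0.
\end{align}

The chain does not say how large its gaps can be. How much do we lose
by using the tractable block code? Does the vocabulary tell us more
about mutual information than an upper bound? The aim of this paper is
to find all quintuples of exponents that occur. Our results are as
follows.
\begin{itemize}
\item In Section \ref{secMinimalCodes}, we reduce the problem to
  counting grammar symbols. The exponents turn out to be the same for
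  all proper symbol codes, and subtracting the entropy does not affect
  them. In particular, the three grammar exponents can differ only if
  the entropy rate is zero.

\item In Section \ref{secLengthBounds}, we prove a lower bound for
  flat grammars. Cut a text of length $n$ into the fewest phrases such
  that each phrase $w$ has $\abs{w}$ disjoint occurrences in the
  text. No flat grammar is shorter than the number of phrases, and one
  that is longer by a factor $O(\log^2 n)$ at most can be found in
  polynomial time. We also derive, for all stationary processes, the
  inequalities
  \begin{align}
    \label{Reverse}
    2\beta^\cF\ge 1,\quad
    2\beta^\cF\le 1+\beta^\cG,\quad
    2\beta^\cB\le 1+\beta^\cF,\quad
    3\beta^\cB\le 2+\beta^\cG.
  \end{align}
  Thus each restriction of the grammar class divides $1-\beta$ by at
  most two, but both restrictions together divide it by at most three.

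\item In Section \ref{secExtremal}, we prove the main result. Every
  quintuple that satisfies (\ref{Chain}) and (\ref{Reverse}) is
  attained by a binary stationary ergodic process with zero entropy
  rate. The power laws of this process hold along all text lengths,
  and those for the code lengths and Kolmogorov complexity also hold
  almost surely. Hence (\ref{Chain}) and (\ref{Reverse}) are the
  complete list of constraints.

\item In Section \ref{secConsequences}, we deduce that the minimal
  block code loses, in the worst case, a factor $n^{1/4+o(1)}$ to the
  minimal flat code and $n^{2/3+o(1)}$ to the unrestricted one. We
  also address the open problem of \cite{Debowski22} whether minimal
  vocabularies are sublinear and excessive. They are not
  sublinear. Nevertheless, the equality of code and vocabulary
  exponents, which motivated that problem, is true.
\end{itemize}
Section \ref{secConclusion} concludes the article.

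The closest earlier work outside \cite{Debowski11,Debowski22} concerns
individual strings. Flat grammars are called 1-level grammars by Casel
et al.\ \cite{Casel21}, who proved that minimizing them is NP-hard.
Our phrase bound does for them what the LZ77 parsing does for
unrestricted grammars in the theorems of Rytter \cite{Rytter03} and
Charikar et al.\ \cite{Charikar05}. Its easy half shares the cost of a
rule among its occurrences, as do the linear programming certificates
for token counts of Du and Chen \cite{DuChen26}. The estimates behind
(\ref{Reverse}) are elementary and use known tools. The first is
folklore. The second is a flat-grammar version of the square-root
bound of Gagie, Puglisi, and Valenzuela \cite{Gagie16} for relative
Lempel--Ziv compression. The fourth rests on the substring count that
yields the exponent $2/3$ for LZ78 \cite{Charikar05,Bannai21}. We know
of no earlier determination of the joint range, even for two of the
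three grammar exponents.

\section{Minimal codes}
\label{secMinimalCodes}

In this section, we fix the setting. Section \ref{secGrammars} recalls
grammars and three simple operations on them. Section
\ref{secExponents} expresses the Hilberg exponents by symbol counts.

\subsection{Straight-line grammars}
\label{secGrammars}

The alphabet $\mathbb{X}$ is finite and contains two letters written
$\zero$ and $\one$. A factor of a string is a contiguous substring.
Logarithms are binary, and $\Lambda(n):=1+\log n$. The next two
definitions follow \cite{Debowski22}.

\begin{definition}[grammar classes]
  A grammar $G$ consists of a vocabulary $S=(S(1),\ldots,S(V))$, where
  $V\ge 0$, and a primary rule $P$. The secondary rule $S(r)$ is a
  string of letters and of numbers from $\{1,\ldots,r-1\}$, whereas
  $P$ is a string of letters and of numbers from $\{1,\ldots,V\}$. The
  grammar produces the string obtained from $P$ by repeatedly
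  replacing each $r$ with $S(r)$. The class of all grammars is
  $\cG$. The class $\cF$ of flat grammars requires that secondary
  rules contain only letters. A grammar is $k$-block if all
  $S(r)\in\mathbb{X}^k$ and $P$ consists of fewer than $k$ letters,
  then numbers, and then fewer than $k$ letters. The class $\cB$
  contains the $k$-block grammars for all $k\ge 1$.
\end{definition}

\begin{definition}[minimal code]
  A prefix-free binary code $\psi$ for letters and nonnegative
  integers is proper if the letters and the comma $0$ have code words
  of one length $c_1$, the length $\abs{\psi(r)}$ is nondecreasing for
  $r\ge 0$, and $\abs{\psi(r)}\le\log r+2\log\Lambda(r)+c_2$ for
  $r\ge 1$. A grammar is encoded by applying $\psi$ to each symbol of
  the sequence
  \begin{align}
    \label{Sequence}
    V,\ S(1),\ 0,\ \ldots,\ S(V),\ 0,\ P,\ 0.
  \end{align}
  The number of bits used is $\norm{G}$, of which $\norm{S}$ encode
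  the secondary rules with their commas. For
  $\cJ\in\{\cB,\cF,\cG\}$, we write $\Gamma^\cJ_\psi(u)$ for a grammar
  in $\cJ$ that produces $u$ and minimizes $\norm{G}$, and
  $\Sigma^\cJ_\psi(u)$ for its vocabulary.
\end{definition}

Throughout, $\psi$ is proper and ties are broken arbitrarily. We also
count symbols. Put $\abs{S}:=\sum_r\abs{S(r)}$ and
$\abs{G}:=\abs{S}+\abs{P}$, and let $s^\cJ(u)$ be the least $\abs{G}$
over the grammars in $\cJ$ that produce $u$. We have
$s^\cG(u)\le s^\cF(u)\le s^\cB(u)\le\abs{u}$. We may assume that a
grammar attaining $s^\cJ(u)$ has no empty or unused secondary
rules. Its sequence (\ref{Sequence}) then has at most $2s^\cJ(u)+2$
symbols, and no number in it exceeds $\abs{u}$. Hence, for nonempty
$u$,
\begin{align}
  \label{BitsSymbols}
  s^\cJ(u)\le\norm{\Gamma^\cJ_\psi(u)}\le
  O\big(\Lambda(\abs{u})\big)\,s^\cJ(u).
\end{align}

We will use three standard facts.

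\begin{lemma}[gluing and cutting]
  \label{lemCut}
  For $\cJ\in\{\cF,\cG\}$, we have $s^\cJ(uv)\le s^\cJ(u)+s^\cJ(v)$,
  and $s^\cJ(w)\le 3s^\cJ(u)$ for each factor $w$ of $u$.
\end{lemma}
\begin{proof}
  For the first claim, join the vocabularies and concatenate the
  primary rules. For the second, take a shortest grammar $G$ for $u$
  and an occurrence of $w\neq u$. As the new primary rule, list the
  maximal nodes of the derivation tree whose expansions lie in this
  occurrence. Their parents lie on the two paths from the root to the
  ends of the occurrence. A path visits each rule at most once, so the
  list has at most $2\abs{G}$ symbols.
\end{proof}

\begin{lemma}[dyadic vocabulary]
  \label{lemDyadic}
  Let $\cR$ be a set of strings, each of length at most $n$, with
  total length $\rho$. If $u$ is a concatenation of $q$ factors of
  members of $\cR$, then $u$ has a flat grammar with
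  $\abs{S}\le\rho\Lambda(n)$ and $\abs{P}\le 2q\Lambda(n)$.
\end{lemma}
\begin{proof}
  In each member of $\cR$, number the positions from $0$ and make a
  rule for every interval $[a2^e,(a+1)2^e)$ that fits in it. There are
  at most $\Lambda(n)$ values of $e$, each contributing at most $\rho$
  letters. Any interval is the disjoint union of its maximal dyadic
  subintervals, of which there are at most two for each $e$.
\end{proof}

\begin{lemma}[factor cover, cf.\ \cite{Charikar05,KempaPrezza18}]
  \label{lemCover}
  For each $k\ge 1$, there are at most $s^\cG(u)$ factors of $u$, each
  shorter than $2k$, that together contain all factors of $u$ of
  length $k$. In particular, $u$ has at most $ks^\cG(u)$ distinct
  factors of length $k$.
\end{lemma}
\begin{proof}
  Take a shortest grammar. For each symbol in each rule, select from
  the expansion of the rule the first letter produced by this symbol
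  and up to $k-1$ letters on either side. Given an occurrence of a
  factor of length $k$, consider the lowest internal node of the
  derivation tree that covers it. The occurrence contains the first
  letter produced by some child of this node, so it lies in a selected
  string.
\end{proof}

\subsection{Hilberg exponents}
\label{secExponents}

Let $(X_t)_{t\in\mathbb{Z}}$ be a stationary process over
$\mathbb{X}$, with block entropy $H(X_1^n)$ and entropy rate $h$. Let
$K$ be the prefix-free Kolmogorov complexity. We put
\begin{align}
  \hilberg_{n\to\infty}F(n)
  &:=\max\Big\{0,\limsup_{n\to\infty}\frac{\log F(n)}{\log n}\Big\},
  \\
  \beta^\cJ
  &:=\hilberg_{n\to\infty}
    \big(\mean\norm{\Gamma^\cJ_\psi(X_1^n)}-nh\big).
\end{align}
Exponents $\beta_K$ and $\beta_H$ are defined likewise from
$\mean K(X_1^n)-nh$ and $H(X_1^n)-nh$.

Grammar compressors are known to exceed empirical entropy by nearly
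linear terms on suitable strings \cite{Ganczorz19}. We need only a
crude bound of this kind, but for all stationary processes.

\begin{lemma}[symbol counts]
  \label{lemSymbols}
  For each stationary process and $\cJ\in\{\cB,\cF,\cG\}$,
  \begin{align}
    \beta^\cJ=\hilberg_{n\to\infty}\mean s^\cJ(X_1^n)
    =\hilberg_{n\to\infty}\mean\norm{\Gamma^\cJ_\psi(X_1^n)}.
  \end{align}
  In particular, $\beta^\cJ$ does not depend on $\psi$, and it equals
  $1$ if $h>0$.
\end{lemma}
\begin{proof}
  For $u\in\mathbb{X}^n$, the grammar with $V=0$ takes $c_1(n+2)$
  bits. No code word is shorter than $c_1$, so the minimal grammar has
  $V\le n$. Thus it never uses the numbers $r>n$, whose Kraft sum is
  \begin{align}
    \epsilon:=\sum_{r>n}2^{-\abs{\psi(r)}}
    \ge\sum_{r>n}\frac{2^{-c_2}}{r\Lambda(r)^2}\ge\frac{c}{\Lambda(n)}
  \end{align}
  for a constant $c>0$. Give each remaining symbol $r$ the weight
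  $2^{\epsilon-\abs{\psi(r)}}$. The weights sum to at most
  $2^\epsilon(1-\epsilon)\le 1$. Sequences (\ref{Sequence}) form a
  prefix-free set, and the one for $u$ has at least $s^\cJ(u)$
  symbols. Therefore
  \begin{align}
    \sum_{u\in\mathbb{X}^n}
    2^{\epsilon s^\cJ(u)-\norm{\Gamma^\cJ_\psi(u)}}\le 1.
  \end{align}
  The source coding inequality and $H(X_1^n)\ge nh$ yield
  \begin{align}
    \frac{c}{\Lambda(n)}\,\mean s^\cJ(X_1^n)
    \le\mean\norm{\Gamma^\cJ_\psi(X_1^n)}-nh
    \le\mean\norm{\Gamma^\cJ_\psi(X_1^n)}.
  \end{align}
  By (\ref{BitsSymbols}), the outer terms have the same Hilberg
  exponent. The last term is at least $nh$, which settles the case
  $h>0$.
\end{proof}

\section{Length bounds}
\label{secLengthBounds}

This section compares grammar lengths for individual strings. Section
\ref{secAbundant} presents the lower bound for flat grammars. Section
\ref{secReverse} derives inequalities (\ref{Reverse}).

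\subsection{Abundant phrases}
\label{secAbundant}

A dictionary entry $w$ costs $\abs{w}$ symbols. If it is used
$\abs{w}$ times, then it adds only one symbol per use. This suggests
the following notion.

\begin{definition}[abundant string]
  A nonempty string $w$ is abundant in $u$ if it has at least
  $\abs{w}$ pairwise disjoint occurrences in $u$. We write $D(u)$ for
  the least number of phrases in a factorization of $u$ into strings
  abundant in $u$.
\end{definition}

Every letter of $u$ is abundant, and so is every nonempty factor of an
abundant string. Hence $D(u)$ is attained by reading $u$ from the left
and always taking the longest abundant phrase.

\begin{theorem}
  \label{theoAbundant}
  For every string $u$ of length $n\ge 1$, we have
  \begin{align}
    D(u)\le s^\cF(u)\le 12\Lambda(n)^2D(u).
  \end{align}
  A flat grammar that satisfies the upper bound can be computed in
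  polynomial time.
\end{theorem}
\noindent\emph{Remark:} The upper bound uses discrete forms of the
Whitney decomposition and of the Vitali covering argument.
\begin{proof}
  For the lower bound, take a flat grammar for $u$. If rule $r$ is
  used $n_r\ge 1$ times, cut $S(r)$ into $\ceil{\abs{S(r)}/n_r}$
  pieces of length at most $n_r$. These pieces are abundant. All uses
  of the rule give at most $\abs{S(r)}+n_r$ phrases. Each letter in
  $P$ gives one more phrase, so $D(u)\le\abs{S}+\abs{P}$.

  For the upper bound, write $D:=D(u)$ and $\Lambda:=\Lambda(n)$, and
  fix a factorization into $D$ abundant phrases. Split each phrase of
  length $t\ge 2$ into halves of lengths $\floor{t/2}$ and
  $\ceil{t/2}$. Cut each half, starting from its outer end, into
  pieces of lengths $1,1,2,4,8,\ldots$, truncating the last one. A
  phrase of length one is a single piece. This gives at most
  $2\Lambda D$ pieces. Call a piece inner if it is neither the first
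  nor the last letter of its phrase. An inner piece $x$ has at least
  $\abs{x}$ letters of its phrase on each side. Let $\hat x$ be $x$
  extended by $\abs{x}$ letters on each side.

  Start with $\cR=\emptyset$ and visit the inner pieces in order of
  nonincreasing length. If $x$ is not a factor of a current member of
  $\cR$, select $x$ and add $\hat x$ to $\cR$. We claim that
  \begin{align}
    \label{Selected}
    \sum_{x\text{ selected}}\abs{x}\le 2\Lambda D.
  \end{align}

  For a selected $x$, let $v$ be a longest phrase that has $\hat x$ as
  a factor. Fix an occurrence of $\hat x$ in $v$ and $\abs{v}$
  disjoint occurrences of $v$ in $u$. This gives $\abs{v}$ disjoint
  occurrences of $\hat x$. Let $I_x$ be the set of the
  $\abs{v}\abs{x}$ positions in their middle thirds.

  The sets $I_x$ are pairwise disjoint. Indeed, suppose that $x$ is
  selected after $x'$ and that $I_x$ meets $I_{x'}$. Then an
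  occurrence of $x$ meets the middle third of an occurrence of
  $\hat x'$. Since $\abs{x}\le\abs{x'}$, the string $x$ is a factor of
  $\hat x'$, and it would not have been selected.

  Give each position of $u$ the weight $1/(1+d)$, where $d$ is its
  distance to the nearest first position of a phrase. The total weight
  is at most $2D\sum_{d=1}^n1/d\le 2\Lambda D$. Every occurrence of
  $v$ contains the first position of some phrase, since otherwise it
  would lie in a longer phrase, contrary to the choice of $v$. So each
  position in $I_x$ weighs at least $1/\abs{v}$, and $I_x$ weighs at
  least $\abs{x}$. This proves (\ref{Selected}).

  Finally, add the first and last letters of the phrases to
  $\cR$. Every piece is now a factor of a member of $\cR$, and the
  total length of $\cR$ is at most $6\Lambda D+2D\le 8\Lambda D$.
  Lemma \ref{lemDyadic} gives a flat grammar of length at most
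  $8\Lambda^2D+4\Lambda^2D$. Each step of the construction takes
  polynomial time.
\end{proof}

\subsection{Reverse inequalities}
\label{secReverse}

Next we bound the length in a smaller class by the length in a larger
one.

\begin{theorem}
  \label{theoReverse}
  For every string $u$ of length $n\ge 1$, we have
  \begin{align}
    \sqrt{n}\le s^\cF(u)&\le 8\Lambda(n)\sqrt{ns^\cG(u)},
    \label{FG}
    \\
    s^\cB(u)&\le 5\sqrt{ns^\cF(u)},
    \label{BF}
    \\
    s^\cB(u)&\le 7\big(n^2s^\cG(u)\big)^{1/3}.
    \label{BG}
  \end{align}
  Consequently, (\ref{Reverse}) holds for every stationary process
  over $\mathbb{X}$.
\end{theorem}
\begin{proof}
  A flat grammar satisfies
  $n\le\abs{P}\max\{1,\abs{S}\}\le\abs{G}^2$. Next, let $s:=s^\cG(u)$
  and $k:=\ceil{\sqrt{n/s}}\le 2\sqrt{n/s}$. Cut $u$ into
  $\ceil{n/k}\le 2\sqrt{ns}$ pieces of length at most $k$. By Lemma
  \ref{lemCover}, they are factors of members of a set of total length
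  at most $2ks\le 4\sqrt{ns}$. Lemma \ref{lemDyadic} completes the
  proof of (\ref{FG}).

  If there are $A$ distinct strings among the first $\floor{n/k}$
  consecutive $k$-blocks of $u$, then
  \begin{align}
    s^\cB(u)\le kA+n/k+k.
  \end{align}
  Consider a shortest flat grammar. At most $\abs{P}$ blocks contain
  the first letter produced by a symbol of $P$. The others are factors
  of secondary rules, so they take at most $\abs{S}$ values. Thus
  $A\le s^\cF(u)$, and $k:=\ceil{\sqrt{n/s^\cF(u)}}$ gives
  (\ref{BF}). By Lemma \ref{lemCover}, we also have $A\le ks^\cG(u)$,
  and $k:=\ceil{(n/s^\cG(u))^{1/3}}$ gives (\ref{BG}).

  To obtain (\ref{Reverse}), put $u=X_1^n$, take expectations using
  the Jensen inequality, and apply Lemma \ref{lemSymbols}.
\end{proof}

\section{Extremal processes}
\label{secExtremal}

In this section, we show that no more inequalities can be added.

\begin{definition}[feasible quintuple]
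  A quintuple $(b,f,g,\kappa,\eta)$ is feasible if
  $1\ge b\ge f\ge g\ge\kappa\ge\eta\ge 0$ and
  \begin{align}
    2f\ge 1,\qquad 2f-1\le g,\qquad 2b-1\le f,\qquad 3b-2\le g.
  \end{align}
\end{definition}

\begin{theorem}[exact range]
  \label{theoRange}
  A quintuple equals
  $(\beta^\cB,\beta^\cF,\beta^\cG,\beta_K,\beta_H)$ for some
  stationary process over $\mathbb{X}$ if and only if it is
  feasible. Moreover, for each feasible $(b,f,g,\kappa,\eta)$, there
  is a binary stationary ergodic process with $h=0$ such that
  $H(X_1^n)=n^{\eta+o(1)}$ and, for every proper $\psi$,
  \begin{align}
    \norm{\Gamma^\cB_\psi(X_1^n)}&=n^{b+o(1)},
    &
    \norm{\Gamma^\cF_\psi(X_1^n)}&=n^{f+o(1)},
    \nonumber\\
    \norm{\Gamma^\cG_\psi(X_1^n)}&=n^{g+o(1)},
    &
    K(X_1^n)&=n^{\kappa+o(1)},
    \label{PowerLaws}
  \end{align}
  both almost surely and in expectation.
\end{theorem}

The proof is given in Section \ref{secProcess}. Before that, Section
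\ref{secCounters} builds, for each scale, a string that forces the
lower bounds. A stationary process must repeat this string many times
in longer texts and must show fragments of it in shorter texts. Section
\ref{secFragments} verifies that neither effect raises any exponent.

We fix a feasible quintuple. Notation $\poly(l)$ stands for a
polynomial in $l$ that depends only on the quintuple and may change
from line to line. The scales are
\begin{align}
  T_l:=2^{l^2},\qquad r_l:=T_{l+1}/T_l=2^{2l+1},\qquad l\ge 0.
\end{align}

\subsection{Counter strings}
\label{secCounters}

Fix a level $l$ and put $\mu:=l^2+2$. For $0\le a<T_l$, the label
$\langle a\rangle$ is the string of length $\mu$ that consists of
$\one$, the $l^2$ binary digits of $a$, and $\one$.

\begin{definition}[counter string]
  For $1\le M\le T_l$, $p\ge 2\mu$, and $R\ge 1$, the counter string
  is the concatenation
  \begin{align}
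    C(M,p,R):=\prod_{a=0}^{M-1}\big(\zero^{p-\mu}\langle a\rangle\big)^R.
  \end{align}
  The $M$ terms of the product are called runs.
\end{definition}

\begin{lemma}[repeats]
  \label{lemRepeats}
  If a string of length at least $2p$ occurs twice in $C(M,p,R)$, then
  the distance between the two starting positions is divisible by $p$
  and smaller than $pR$.
\end{lemma}
\begin{proof}
  The string contains a complete period, so it contains
  $\zero^\mu\langle a\rangle$ for some $a$. The pattern
  $\zero^\mu\one$ occurs only where its last letter opens a
  label. Hence $\zero^\mu\langle a\rangle$ occurs only in the $a$-th
  run, once in each period.
\end{proof}

We use a different shape of counter for each grammar class. Put
$N:=T_{l-1}$ and
\begin{align}
  C^\cG:=C(\ceil{N^g},2\mu,1),\qquad
  C^\cF:=C(\ceil{N^{2f-1}},2\mu,\ceil{N^{2-2f}}).
\end{align}
A block grammar could match its block length to a single period, so
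for this class we use many periods. Put
\begin{align}
  M:=\ceil{N^{\max\{0,3b-2\}}},\quad
  Q:=l^6\ceil{N^{\min\{1-b,2b-1\}}},\quad
  R:=\ceil{N^{1-b}}.
\end{align}
The three exponents are nonnegative and sum to $b$, so
\begin{align}
  \label{MQR}
  N^b\le MQR\le 8l^6N^b.
\end{align}
For large $l$, the prime number theorem provides $l^2$ distinct primes
in $[Q,2Q]$. Let $C^\cB$ be the concatenation of the strings
$C(M,p,R)$ over these primes $p$.

Finally, fix a binary string $\xi_l$ of length $\ceil{N^\kappa}$ with
$K(\xi_l)\ge\abs{\xi_l}$, and put $L_l:=\ceil{N^\eta}$. For a binary
string $y$ of length $L_l$, define
\begin{align}
  U_l(y):=y\,\xi_l\,C^\cG\,C^\cB\,C^\cF\,\zero\cdots\zero,
\end{align}
padded to length $T_l$. The length before padding is at most
$\poly(l)N$, whereas $T_l=2^{2l-1}N$. So $U_l(y)$ is well defined for
all $l\ge l_0$, where $l_0$ is a constant that we take large enough to
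have also $2^{2l-1}\ge 8l^6$ for $l\ge l_0$.

\begin{lemma}[lower bounds]
  \label{lemLower}
  If $l\ge l_0$ and $U_l(y)$ is a factor of $u$, then
  \begin{align}
    s^\cB(u)\ge N^b/3,\qquad s^\cF(u)\ge N^f/6,\qquad
    s^\cG(u)\ge N^g/4,
  \end{align}
  and $K(u)\ge N^\kappa-O(\log\abs{u})$.
\end{lemma}
\begin{proof}
  The last claim holds because $\xi_l$ can be computed from $u$ and
  two positions.

  By Lemma \ref{lemRepeats}, no factor of length $4\mu$ occurs twice
  in $C^\cG$. So $u$ has at least $2\mu N^g-4\mu$ distinct factors of
  this length. Lemma \ref{lemCover} gives
  $s^\cG(u)\ge\max\{1,N^g/2-1\}\ge N^g/4$.

  Write $C^\cF=C(M',p',R')$. If a string of length $k\ge 2p'$ is
  abundant in $C^\cF$, then $(k-1)k<p'R'$ by Lemma
  \ref{lemRepeats}. So no abundant string is longer than
  $2p'\sqrt{R'}$, and $D(C^\cF)\ge M'\sqrt{R'}/2\ge N^f/2$. Theorem
  \ref{theoAbundant} and Lemma \ref{lemCut} give $s^\cF(u)\ge N^f/6$.

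  Let $G$ be a $k$-block grammar for $u$. We have
  $\abs{G}\ge\abs{u}/k$ and $\abs{G}\ge\min\{k,\abs{u}\}$. If
  $k\le 4l^6R$, the first bound gives
  $\abs{G}\ge T_l/(8l^6N^{1-b})\ge N^b$. If $k>T_l$, the second gives
  $\abs{G}\ge T_l\ge N^b$. There remains the case $4l^6R<k\le T_l$.
  The product of our $l^2$ primes exceeds $T_l$, so one of them, say
  $p$, does not divide $k$. We have $k\ge 4Q\ge 2p$ and $k\ge R$.
  Suppose that two blocks of the parsing lie within $C(M,p,R)$ and are
  equal. By Lemma \ref{lemRepeats}, their distance is a positive
  multiple of $pk$ smaller than $pR$, which is impossible. So these
  blocks are distinct. They cover all but at most $2k$ letters of
  $C(M,p,R)$, whence $\abs{G}\ge MpR-2k$. Together with $\abs{G}\ge k$
  and (\ref{MQR}), this gives $3\abs{G}\ge N^b$.
\end{proof}

\subsection{Fragments and repetitions}
\label{secFragments}

For an integer $\lambda\ge 1$, let $s^\cF_\lambda(w)$ be the minimum
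of $\abs{S}+\lambda\abs{P}$ over the flat grammars for $w$. This
suffices to pay for $\lambda$ copies of $w$ in a longer text. If $T_i$
divides $\abs{w}$, let $A_i(w)$ be the number of distinct strings
among the consecutive $T_i$-blocks of $w$.

\begin{lemma}[upper bounds]
  \label{lemUpper}
  Let $0\le i\le j\le l$ and $l\ge l_0$. For any $y$, let $W$ be drawn
  uniformly from the $T_l/T_j$ consecutive $T_j$-blocks of
  $U_l(y)$. Then
  \begin{align}
    \mean s^\cG(W)&\le\poly(l)\,T_j^g,
    \label{UpG}
    \\
    \mean s^\cF_\lambda(W)&\le\poly(l)\big(\lambda+\sqrt\lambda\,T_j^f\big),
    \label{UpF}
    \\
    \mean A_i(W)&\le\poly(l)\big(T_j^b/T_i+T_j^{2b-1}\big).
    \label{UpB}
  \end{align}
\end{lemma}
\noindent\emph{Remark:} For $j=l$, these are bounds for the string
$U_l(y)$ itself.
\begin{proof}
  Divide $U_l(y)$ into segments: the single letters of $y\xi_l$, the
  runs of the counters, and the padding. Call the part before $C^\cF$
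  the head, and the rest the tail. Feasibility gives four estimates.
  \begin{enumerate}
  \item There are at most $\poly(l)T_l^g$ segments, since
    $\eta$, $\kappa$, $2f-1$, and $3b-2$ do not exceed $g$.
  \item The square roots of the segment lengths sum to at most
    $\poly(l)T_l^f$. Indeed, up to factors $\poly(l)$, the part
    $y\xi_lC^\cG$ contributes $N^g$, the string $C^\cF$ contributes
    $N^f$, and the padding contributes at most $T_l^{1/2}$. The string
    $C^\cB$ contributes $M\sqrt{QR}$, which is $N^{2b-1}$ for
    $b\ge 2/3$ and $N^{b/2}$ otherwise. All these exponents are at
    most $f$.
  \item The head has length at most $\poly(l)T_l^b$, by (\ref{MQR})
    and $\eta\le\kappa\le g\le b$.
  \item The tail has $O(T_l^{2b-1})$ segments, since $f\le b$. Each of
    them has period $2\mu$.
  \end{enumerate}
  Averaging over $W$ multiplies a total by $T_j/T_l$, and
  \begin{align}
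    \label{Averaging}
    (T_j/T_l)\,T_l^\theta\le T_j^\theta\quad\text{for }\theta\le 1.
  \end{align}
  The segments cut $W$ into parts of lengths $t_1,\ldots,t_q$. All
  parts except possibly two are whole segments. By estimates 1 and 2,
  and by $f\ge 1/2$,
  \begin{align}
    \label{Parts}
    \mean q\le\poly(l)T_j^g,\qquad
    \mean\big(\sqrt{t_1}+\cdots+\sqrt{t_q}\big)\le\poly(l)T_j^f.
  \end{align}

  Each part has a grammar of length $O(l^2)$. We spell out the label,
  build the zeros and the repetitions by doubling, and apply Lemma
  \ref{lemCut}. This proves (\ref{UpG}).

  For (\ref{UpF}), call a part long if its length $t$ is at least
  $\lambda$, and short otherwise. For a long part, put
  $k:=\ceil{\sqrt{\lambda t}}\le t$. All its factors of length at most
  $k$ occur in one string of length at most $2k+\mu$. For a part of a
  run, this is the label with $k$ letters on each side, read in the
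  two-sided periodic extension of the run. For a letter or the
  padding, the assertion is clear. Cutting the part into $\ceil{t/k}$
  pieces and applying Lemma \ref{lemDyadic}, we obtain a flat grammar
  with $\abs{S}+\lambda\abs{P}\le\poly(l)\sqrt{\lambda t}$.

  Make each maximal stretch of consecutive short parts into a single
  rule. A short part of length $t$ adds $t\le\sqrt{\lambda t}$ to
  $\abs{S}$. Each stretch adds $\lambda$ to $\lambda\abs{P}$. Except
  for the first stretch, we charge this amount to the preceding long
  part, whose length $t$ satisfies $\lambda\le\sqrt{\lambda t}$. Thus
  \begin{align}
    s^\cF_\lambda(W)\le\lambda+\poly(l)\sqrt\lambda\,
    \big(\sqrt{t_1}+\cdots+\sqrt{t_q}\big),
  \end{align}
  and (\ref{UpF}) follows from (\ref{Parts}).

  By estimate 3 and (\ref{Averaging}), the mean number of $T_i$-blocks
  of $W$ that meet the head is at most $1+\poly(l)T_j^b/T_i$. Any
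  other block starts in a segment of the tail. The blocks that start
  in a given such segment take at most $2\mu+1$ values, since those
  inside it are determined by their phase and at most one extends
  beyond it. By estimate 4, on average $W$ meets $2+O(T_j^{2b-1})$
  segments of the tail. Since $b\ge 1/2$, we obtain (\ref{UpB}).
\end{proof}

\subsection{The process}
\label{secProcess}

We place the strings $U_l(y)$ along arithmetic progressions, in the
manner of Toeplitz sequences \cite{JacobsKeane69}, letting higher
levels overwrite lower ones. The strings $y$ and $\xi_l$ play the
roles of the probabilistic and algorithmic facts of Santa Fe processes
\cite{Debowski11,Debowski18}. To keep the process ergodic, we let $y$
change slowly.

Every $2$-adic integer $z$ has a unique expansion
$z=\sum_{l\ge 0}d_l(z)T_l$ with digits $0\le d_l(z)<r_l$. Let $Z$ be a
Haar-distributed $2$-adic integer, so that its digits are independent
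and uniform. Since $\sum_l1/r_l<\infty$, almost surely each $Z+t$,
$t\in\mathbb{Z}$, has only finitely many zero digits. For $l\ge l_0$,
put
\begin{align}
  y_l(z):=\big(d_{l+1}(z)\bmod 2,\ \ldots,\ d_{l+L_l}(z)\bmod 2\big).
\end{align}
The level of $z$ is the largest $l\ge l_0$ with $d_l(z)=0$. If $z$ has
level $l$, let $\phi(z)$ be the letter of $U_l(y_l(z))$ at position
$z\bmod T_l$, counting from zero. If $z$ has no level, let
$\phi(z):=\zero$. We define
\begin{align}
  \label{Process}
  X_t:=\phi(Z+t).
\end{align}
The rotation $z\mapsto z+1$ preserves the Haar measure, is ergodic,
and has zero entropy. Hence process (\ref{Process}) is stationary and
ergodic, with $h=0$.

A $j$-cell is a maximal interval of times $t$ on which the digits
$d_j,d_{j+1},\ldots$ of $Z+t$ stay constant. It has length $T_j$, and
its content is the string that the process writes on it. The cell is
free if $d_l\neq 0$ on it for all $l\ge\max\{j,l_0\}$. The following
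properties are immediate from the definitions.
\begin{itemize}
\item[(a)] A free $(l+1)$-cell consists of $r_l$ $l$-cells. If
  $l\ge l_0$, the first of them has content $U_l(y)$ for some $y$ and
  is called an $l$-slot, and the others are free. If $l<l_0$, all are
  free.
\item[(b)] The content of a free $l$-cell, as well as that of an
  $l$-slot, is determined by the parities of $d_l,d_{l+1},\ldots$ on
  it. So within one $j$-cell, for each $l\le j$, the free $l$-cells
  have at most $2^j$ different contents, and so do the $l$-slots.
\item[(c)] On a $j$-cell that is not free, $Z+t$ has a constant level
  $l\ge j$, and the content is one of the consecutive $T_j$-blocks of
  $U_l(y_l(Z+t))$. For the cell containing a fixed time, level $l$ has
  probability at most $1/r_l$. Given this level and the string $y_l$,
  the number of the block is uniform, because it depends only on
  $d_j,\ldots,d_{l-1}$.
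\end{itemize}

\begin{proof}[Proof of Theorem \ref{theoRange}]
  Feasibility is necessary by (\ref{Chain}) and Theorem
  \ref{theoReverse}. For the converse, we verify the power laws for
  process (\ref{Process}). By (\ref{BitsSymbols}), we may replace code
  lengths by $s^\cJ$. Let $Y_j$ and $Y_j'$ be the contents of the
  $j$-cells that contain the times $1$ and $1+T_j$. They have the same
  distribution. Each of these cells fails to be free with probability
  at most $\sum_{l\ge j}1/r_l\le 4^{-j}$. So almost surely both are
  free for all large $j$.

  \emph{Step 1: free cells.} Put $i:=\floor{j\sqrt{1-b}}$, so that
  \begin{align}
    \label{BlockLength}
    T_i\le T_j^{1-b}\le 2^{2j+1}T_i.
  \end{align}
  We claim that the content $w$ of every free $j$-cell satisfies
  \begin{align}
    \label{Cell}
    s^\cG(w)\le 2^{O(j)}T_j^g,\quad
    s^\cF(w)\le 2^{O(j)}T_j^f,\quad
    T_iA_i(w)\le 2^{O(j)}T_j^b.
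  \end{align}

  For the first bound, take a grammar from (\ref{UpG}) for each
  content of a slot in $w$. For each content of a free $l$-cell,
  $l\le j$, add one rule as in (a), of length at most $r_j$. By (b),
  there are at most $(j+1)2^j$ contents of either kind.

  For the second bound, put $e:=\ceil{j/\sqrt2}$, so that
  $T_j^{1/2}\le T_e\le 2^{2j+1}T_j^{1/2}$. By (a), the cell is a
  concatenation of free $e$-cells and of $l$-slots with $e\le l<j$.
  Make one flat rule for each content of a free $e$-cell. These rules
  and their uses cost at most
  $2^jT_e+T_j/T_e\le 2^{O(j)}T_j^{1/2}$. Each content of an $l$-slot
  is needed at most $\lambda:=T_j/T_l\le T_j^{1/2}$ times. By
  (\ref{UpF}) and $f\ge 1/2$, all its copies cost at most
  \begin{align}
    \poly(j)\big(T_j^{1/2}+(T_j/T_l)^{1/2}\,T_l^f\big)\le\poly(j)T_j^f.
  \end{align}
  We sum this over at most $j2^j$ contents.

  For the third bound, split the cell into free $i$-cells and
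  $l$-slots with $i\le l<j$. By (b) and (\ref{UpB}),
  \begin{align}
    T_iA_i(w)\le
    2^j\Big[T_i+\poly(j)\big(T_j^b+T_iT_j^{2b-1}\big)\Big].
  \end{align}
  Now (\ref{BlockLength}) and $b\ge 1/2$ complete the proof of
  (\ref{Cell}).

  \emph{Step 2: other cells.} We apply (c), Lemma \ref{lemUpper} with
  $\lambda=1$, and (\ref{BlockLength}). Since
  $\sum_l\poly(l)/r_l<\infty$, the event that the cell is not free
  contributes $O(T_j^g)$, $O(T_j^f)$, and $O(T_j^b)$ to the
  expectations of $s^\cG(Y_j)$, $s^\cF(Y_j)$, and $T_iA_i(Y_j)$,
  respectively. Thus (\ref{Cell}) holds for $Y_j$ and $Y_j'$ also in
  expectation.

  \emph{Step 3: descriptions.} Let $j\ge l_0$. The content of a free
  $j$-cell is determined by the parities of $d_j,\ldots,d_{j+L_j}$,
  that is, by $O(T_j^\eta)$ bits. The content of any other $j$-cell is
  determined by its level $l$, its block number, and the letters of
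  $y_l$ that fall into this block. The first two items take $O(l^2)$
  bits. By (c) and (\ref{Averaging}), the third takes $O(T_j^\eta)$
  bits on average. Hence $H(Y_j)=O(T_j^\eta)$.

  To turn this description into a program, add $j$ and the integer
  parameters of all levels up to $j$, or up to $l$ in the second
  case. They take $\poly(j)$ or $\poly(l)$ bits, so the quintuple need
  not be computable. In the first case, add also the strings $\xi_l$
  for $l<j$. In the second, add the letters of $\xi_l$ that fall into
  the block, which number $O(T_j^\kappa)$ on average. As
  $\eta\le\kappa$, we get $K(Y_j)\le\poly(j)T_j^\kappa$, both for free
  cells and in expectation.

  \emph{Step 4: upper bounds.} Let $T_{j-1}<n\le T_j$. Then
  $T_j=n^{1+o(1)}$ and $2^{O(j)}=n^{o(1)}$. The string $X_1^n$ is a
  factor of $Y_jY_j'$, specified by $O(j^2)$ bits. The upper bounds
  for $H$ and $K$ follow from Step 3. Those for $s^\cG$ and $s^\cF$
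  follow from Steps 1 and 2 by Lemma \ref{lemCut}. Using the $i$-cells
  as blocks, we obtain
  \begin{align}
    s^\cB(X_1^n)\le T_iA_i(Y_j)+T_iA_i(Y_j')+T_j/T_i+2T_i.
  \end{align}
  By (\ref{BlockLength}) and (\ref{Cell}), this is at most
  $n^{b+o(1)}$, almost surely and in expectation.

  \emph{Step 5: lower bounds.} Now let $j$ be the largest index with
  $2T_j\le n$. Then $Y_j'$ is a factor of $X_1^n$. If its cell is free
  and $n$ is large, it begins with an $l$-slot for $l=j-1$. Lemma
  \ref{lemLower} applies with $N=T_{j-2}=n^{1-o(1)}$. The cell is free
  with probability at least $1/2$, and almost surely for all large
  $n$. This gives the lower bounds in (\ref{PowerLaws}) in both
  senses, the one for $K$ being trivial if $\kappa=0$.

  Finally, the string $y:=y_l(Z+1+T_j)$ consists of $L_l$ fair bits
  independent of $Z\bmod T_j$. This residue locates $Y_j'$ within
  $X_1^n$, and $Y_j'$ begins with $y$ whenever its cell is free. By
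  the Fano inequality,
  \begin{align}
    H(X_1^n)\ge I(X_1^n;y\mid Z\bmod T_j)\ge L_l/2-1.
  \end{align}
  This is at least $n^{\eta-o(1)}$ if $\eta>0$. If $\eta=0$, it
  suffices that $H(X_1^n)\ge H(X_1)>0$.
\end{proof}

\section{Consequences}
\label{secConsequences}

We now return to two other matters raised in
\cite{Debowski22}. Section \ref{secPrice} concerns the block code as a
substitute for the other minimal codes. Section \ref{secVocabularies}
concerns the lengths of vocabularies.

\subsection{The price of block coding}
\label{secPrice}

\begin{corollary}
  For every proper $\psi$, we have
  \begin{align}
    \max_{u\in\mathbb{X}^n}
    \frac{\norm{\Gamma^\cB_\psi(u)}}{\norm{\Gamma^\cF_\psi(u)}}
    =n^{1/4+o(1)},
    \qquad
    \max_{u\in\mathbb{X}^n}
    \frac{\norm{\Gamma^\cB_\psi(u)}}{\norm{\Gamma^\cG_\psi(u)}}
    =n^{2/3+o(1)}.
  \end{align}
\end{corollary}
\begin{proof}
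  Theorem \ref{theoReverse} gives
  $s^\cB/s^\cF\le 5\sqrt{n/s^\cF}\le 5n^{1/4}$ and
  $s^\cB/s^\cG\le 7n^{2/3}$, so the upper bounds follow from
  (\ref{BitsSymbols}). For the lower bounds, take typical realizations
  in Theorem \ref{theoRange} for the feasible quintuples
  $(\frac34,\frac12,\frac14,0,0)$ and $(\frac23,\frac12,0,0,0)$.
\end{proof}

\subsection{Vocabulary lengths}
\label{secVocabularies}

Theorem 9 of \cite{Debowski22} includes the bound
$\beta^\cJ\le\hilberg_{n\to\infty}\mean\norm{\Sigma^\cJ_\psi(X_1^n)}$
for stationary processes. Equality is obtained there under the
hypothesis, left open, that the minimal vocabularies are sublinear and
excessive. Sublinearity requires that
$\norm{\Sigma^\cJ_\psi(x_1^n)}/n\to 0$ for every sequence
$x_1,x_2,\ldots$. The equality holds, although this hypothesis fails.

\begin{theorem}
  Let $\psi$ be proper and $\cJ\in\{\cB,\cF,\cG\}$. For every
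  stationary process over $\mathbb{X}$, we have
  \begin{align}
    \hilberg_{n\to\infty}\mean\norm{\Sigma^\cJ_\psi(X_1^n)}=\beta^\cJ.
  \end{align}
  On the other hand,
  $\limsup_{n\to\infty}\norm{\Sigma^\cJ_\psi(x_1^n)}/n>0$ for some
  binary sequence.
\end{theorem}
\noindent\emph{Remark:} Hence Theorem \ref{theoRange} also gives the
joint range of $\beta_K$, $\beta_H$, and the exponents of the three
expected vocabulary lengths.
\begin{proof}
  The first claim follows from the quoted bound, inequality
  $\norm{S}\le\norm{G}$, and Lemma \ref{lemSymbols}.

  For the second, put $t:=4c_1$ and let $v$ be any binary
  string. Choose a large $k>\abs{v}$ and a binary string $w$ of length
  $k$ whose Kolmogorov complexity with oracle $\psi$ is at least
  $k$. Let $u:=vw^t$. The $k$-block grammar with the single rule $w$
  shows that $\norm{\Gamma^\cJ_\psi(u)}\le 2c_1k+O(1)$. So for one of
  the $t$ copies of $w$, the symbols of the minimal primary rule that
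  expand within this copy take at most $k/2+O(1)$ bits. We can recover
  $w$ from these symbols, the vocabulary, and $O(\log k)$ further
  bits, which specify at most two adjacent symbols and the cut
  points. Therefore
  $k\le\norm{\Sigma^\cJ_\psi(u)}+k/2+O(\log k)$. For large $k$, this
  gives $\norm{\Sigma^\cJ_\psi(u)}\ge k/3\ge\abs{u}/(3t+3)$. Repeating
  the extension with $u$ in place of $v$ yields the desired sequence.
\end{proof}

\section{Conclusion}
\label{secConclusion}

The chain of Hilberg exponents from \cite{Debowski22} can be
supplemented by four linear inequalities and by nothing else, even for
binary ergodic processes. The tractable block code determines
$1-\beta^\cF$ within a factor of two and $1-\beta^\cG$ within a factor
of three. About mutual information, the three minimal codes together
say only what was known: given their exponents, any values with
$0\le\beta_H\le\beta_K\le\beta^\cG$ remain possible.

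Two questions are left open. Our processes are not mixing, and the
upper bound for their block code uses a periodic grid. We do not know
whether mixing shrinks the range. We also do not know the best factor
in Theorem \ref{theoAbundant}, where we have proved only that
$O(\log^2 n)$ suffices.

\end{document}
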